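\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Property}
\newtheorem{df}{Definition}
\newtheorem{Ex}{Example}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Av}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\mathrm{e}}
\newcommand{\vW}{\boldsymbol{W}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\done}{\hfill\IEEEQED\medskip}

\begin{document}

\title{Rate--Reliability Region for Identification\\ via Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identification (ID) via multiple access channels (MACs) with $K$ senders and finite alphabets, when the probability of false acceptance must vanish with a prescribed exponent $E\ge 0$. For general MACs and positive ID rates, we determine the achievable vectors $(R_1,\dots,R_K,E)$ under each bound $\mu<1$ on the probability of false rejection. For a stationary memoryless MAC the region does not depend on $\mu$. It is described by the inequalities $\sum_{k\in S}R_k+(|S|+1)E\le I(X_S;Z|X_{S^c}U)$, where $S$ runs over the nonempty sets of senders and the inputs are independent given $U$. This is the multi-user form of the law $R+2E\le C$ of Ahlswede and Dueck. For receivers that check the senders separately, the exact coefficient of $E$ is $2|S|$. Thus a transmission code combined with single-user ID codes can lose a factor $2K/(K+1)$ in the exponent. The general formula extends to networks with independent senders and several receivers. Its case $E=\mu=0$ supplies the missing converse for the ID capacity region of general MACs. The direct part rests on a concentration property of optimal composite tests, which allows us to treat senders with unequal rates.
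\end{abstract}

\section{Introduction}

Identification (ID) via channels goes back to Ahlswede and Dueck \cite{ad}, \cite{ad2}. The receiver has one message in mind and only decides whether that message was sent. For a discrete memoryless channel of capacity $C$, the paper \cite{ad} contains two laws. The first says that about $\exp(\ep^{nC})$ messages can be identified; its converse was completed by Han and Verd\'u \cite{hv1}. The second gives the cost of reliability: $\exp(\ep^{nR})$ messages and a false acceptance probability $\ep^{-nE}$ are compatible up to the line $R+2E=C$. Both laws involve the channel only through its transmission capacity. Explicit ID codes are accordingly built by placing a code for the noiseless channel on top of a transmission code \cite{vw}, \cite{yu}.

For multiple access channels (MACs), work has concentrated on the first law. Steinberg \cite{stb} showed that every transmission rate pair of a general MAC is an ID rate pair. His converse depends on a lemma in which Hayashi \cite{hy} found a gap. Oohama \cite{oh} proved an outer bound by means of a resolvability problem for MACs, but this bound need not meet the inner bound. Watanabe \cite{wa} closed the gap for one sender. The capacity region of memoryless MACs is treated by Ahlswede \cite{ah}, and deterministic encoders are studied in \cite{ro}. We know of no counterpart of the second law for MACs.

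In this paper we establish that counterpart. The alphabets are finite, the ID rates are positive, and the false acceptance probability vanishes, with one exponent $E$ for all wrong message vectors. For a stationary memoryless MAC the answer is
\begin{equation}\label{eq:law}
\sum_{k\in S}R_k+(|S|+1)E\le I(X_S;Z|X_{S^c}U)\quad\text{for all nonempty }S\subseteq\{1,\dots,K\},
\end{equation}
where $U$ is a time-sharing variable. We derive (\ref{eq:law}) from an information spectrum formula, which holds for channels with arbitrary memory and for networks with several receivers.

One might have expected the condition that $(R_1+2E,\dots,R_K+2E)$ lies in the transmission capacity region. We prove that this is exactly what can be reached by checking the senders separately, and that it falls short of (\ref{eq:law}) in general. The reason is visible on the channel $Z=X_1\oplus\dots\oplus X_K$. Sender $k$ needs a random seed of rate $R_k+E$ and a hash value of rate $E$. The seeds must occupy different time slots. The hash values can share one slot, since it suffices to check their sum, as in aggregate authentication \cite{kl} and computation over MACs \cite{ng}. Formula (\ref{eq:law}) says that this saving is available on every memoryless MAC, with or without algebraic structure, and that no further saving exists.

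The main difficulty in the direct part is that the rates may differ. In the random selection of \cite{ad}, a message of sender $2$ behaves badly for a given decoding set with probability about $\exp(-\ep^{nR_2})$. There are at least $\exp(\ep^{nR_1})$ decoding sets, so the union bound is useless when $R_1>R_2$. We therefore let the receiver use an optimal test between two composite hypotheses. By duality, the cost of this test is a self-bounding function of the random codewords, and hence it concentrates \cite{blm}, \cite{ma}. This lets us remove the senders from the union bound one at a time, in decreasing order of rate.

The converse uses the sampling idea of Han and Verd\'u \cite{hv2} and the partial responses of Steinberg \cite{stb}. Our samples are far too small to approximate a response, as they reproduce only a fraction of about $\ep^{-nE}$ of it. A second moment argument shows that this is enough. The passage to (\ref{eq:law}) for every $\mu<1$ uses the wringing technique of Dueck \cite{du} and Ahlswede \cite{ah2}, together with a change of measure as in \cite{tw}.

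\section{Identification via Multiple Access Channels}

Let $\cX_1,\dots,\cX_K,\cZ$ be finite sets and put $[K]=\{1,\dots,K\}$. Logarithms are natural. A general MAC $\vW=\{W^n\}_{n\ge1}$ is an arbitrary sequence of conditional distributions $W^n(z|x)$, where $z\in\cZ^n$, $x=(x_1,\dots,x_K)$ and $x_k\in\cX_k^n$. We write $x_S=(x_k)_{k\in S}$. An \emph{input} is a tuple $p=(p_1,\dots,p_K)$ of distributions on the sets $\cX_k^n$. Its \emph{response} is
\[
Q[p](z)\defeq\sum_x W^n(z|x)\prod_{k}p_k(x_k).
\]

\begin{df}\rm
An ID code of length $n$ has message sets $\cN_k=\{1,\dots,N_k\}$ with $N_k\ge3$. It assigns a distribution $P_{k,i}$ on $\cX_k^n$ to each $i\in\cN_k$, and a decoding set $D_g\subseteq\cZ^n$ to each $g\in\prod_k\cN_k$. For a message vector $f$, put $P_f=(P_{1,f_1},\dots,P_{K,f_K})$ and $Q_f=Q[P_f]$. The probabilities of false rejection and false acceptance are
\[
\mu_{n,g}\defeq Q_g(D_g^c),\qquad \lambda_{n,g}\defeq\max_{f\ne g}Q_f(D_g).
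\]
Their maxima over $g$ are denoted by $\mu_n,\lambda_n$. Following \cite{oh}, their averages over $g$ are denoted by $\bar\mu_n,\bar\lambda_n$. The rate vector $r_n$ has entries $r_{k,n}=\frac1n\log\log N_k$.
\end{df}

\begin{df}\rm
A \emph{network} $\vW$ has $K$ senders and $J$ receivers. Receiver $j$ observes the senders through a general MAC $\{W_j^n\}$ and checks a nonempty set $A_j\subseteq[K]$ of them. The encoders are as above. Receiver $j$ has a decoding set $D_g$ for each $g\in\prod_{k\in A_j}\cN_k$. With responses taken through $W_j^n$, its error probabilities are
\[
\mu_{n,g}\defeq\max_{f:\,f_{A_j}=g}Q_f(D_g^c),\qquad
\lambda_{n,g}\defeq\max_{f:\,f_{A_j}\ne g}Q_f(D_g).
\]
We form $\mu_n,\lambda_n,\bar\mu_n,\bar\lambda_n$ for each receiver and then take the maximum over $j$. A MAC is the case $J=1$, $A_1=[K]$. An \emph{interference channel} is the case $J=K$, $A_j=\{j\}$.
\end{df}

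Throughout the paper, a pair $(R,E)$ consists of a vector $R=(R_1,\dots,R_K)$ with all $R_k>0$ and a number $E\ge0$.

\begin{df}\rm
Let $0\le\mu<1$. A pair $(R,E)$ is \emph{$\mu$-achievable} if some sequence of ID codes satisfies
\[
\limsup_{n\to\infty}\mu_n\le\mu,\quad \lim_{n\to\infty}\lambda_n=0,\quad
\liminf_{n\to\infty}\frac1n\log\frac1{\lambda_n}\ge E,\quad
\liminf_{n\to\infty}r_{k,n}\ge R_k\ \ (k\in[K]).
\]
These pairs form the \emph{rate--reliability region} $\cR(\mu|\vW)$. With $\bar\mu_n,\bar\lambda_n$ in place of $\mu_n,\lambda_n$ we obtain the region $\cR_{\rm a}(\mu|\vW)\supseteq\cR(\mu|\vW)$.
\end{df}

\begin{df}\rm
Given an input $P=(P_1,\dots,P_K)$, let $X_k^n\sim P_k$ be independent, and let $Z^n$ be the output at receiver $j$. For $B\subseteq[K]$ put $P(z|x_B)=\sum_{x_{B^c}}W_j^n(z|x)\prod_{k\notin B}P_k(x_k)$. For nonempty $S\subseteq A_j$, the information density is
\[
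\imath_{j,S}\defeq\log\frac{P(Z^n|X^n_{A_j})}{P(Z^n|X^n_{A_j\setminus S})}.
\]
For a sequence of inputs $\vX=\{P^{(n)}\}_{n\ge 1}$, set
$\underline I_{j,S}(\vX)\defeq\sup\{\alpha:\Pr\{\imath_{j,S}\le n\alpha\}\to0\}$.
We omit $j$ when only one receiver is under discussion.
\end{df}

For a MAC or an interference channel, $\cC(\vW)$ denotes the transmission capacity region under vanishing average error probability. The earlier results closest to ours are the following.

\medskip
\emph{Theorem A (Ahlswede and Dueck \cite{ad}):} Consider a discrete memoryless channel with one sender and capacity $C$, and let $R,E>0$. The pair $(R,E)$ is achievable with exponentially decaying $\mu_n$ if $R+2E<C$, and is not so achievable if $R+2E>C$.

\medskip
\emph{Theorem B (Han \cite{han}; for $K$ senders see \cite[Theorem 1]{hanyagi}):} For a general MAC, $\cC(\vW)$ consists of the vectors $\rho\ge0$ for which some $\vX$ satisfies $\sum_{k\in S}\rho_k\le\underline I_S(\vX)$ for all nonempty $S$.

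\medskip
\emph{Theorem C (Steinberg \cite{stb}):} For a general MAC with two senders, $R\in\cC(\vW)$ implies $(R,0)\in\cR(0|\vW)$.

\medskip
The outer bound of \cite{oh} is expressed by limits superior in probability, whereas Theorem B uses limits inferior. Of the three theorems, only Theorem B is used below.

\section{Main Results}

\subsection{The Outage Function and its Properties}

Let $b=(b_S)$ be a real vector indexed by the nonempty subsets of $[K]$. For a number $\gamma$, we write $b+\gamma$ for the vector $(b_S+\gamma)$.

\begin{df}\rm
Set
\begin{align*}
\Omega_n(b,P)&\defeq\max_{1\le j\le J}\Pr\{\imath_{j,S}<nb_S\text{ for some nonempty }S\subseteq A_j\},\\
\Omega(b|\vW)&\defeq\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\inf_P\Omega_n(b-\gamma,P).
\end{align*}
The limit exists because $\Omega_n$ is nondecreasing in $b$. Define the vector $c(R,E)$ by
\[
c_S(R,E)\defeq\sum_{k\in S}R_k+(|S|+1)E.
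\]
\end{df}

\begin{df}\rm
For a stationary memoryless MAC with transition matrix $W$, let $\cB(W)$ be the set of vectors $b$ such that
\begin{equation}\label{eq:B}
b_S\le I(X_S;Z|X_{S^c}U)\quad\text{for all nonempty }S\subseteq[K]
\end{equation}
for some single-letter distribution $P_U(u)\prod_kP_{X_k|U}(x_k|u)\,W(z|x)$ in which $U$ takes at most $2^K$ values.
\end{df}

By Carath\'eodory's theorem, the vectors on the right of (\ref{eq:B}) form the convex hull of those obtained with constant $U$. This hull is compact, so $\cB(W)$ is closed and convex.

\begin{pr}\label{pr:1}\rm
The following hold for every network.
\begin{itemize}
\item[a)] There are inputs $P^{(n)}$ and numbers $\gamma_n\to0$ with $\gamma_n\ge n^{-1/2}$ such that $\limsup_n\Omega_n(b-\gamma_n,P^{(n)})\le\Omega(b|\vW)$.
\item[b)] $\Omega(b|\vW)=0$ if and only if some $\vX$ satisfies $b_S\le\underline I_{j,S}(\vX)$ for all $j$ and all nonempty $S\subseteq A_j$.
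\end{itemize}
\end{pr}

\begin{pr}\label{pr:2}\rm
For a stationary memoryless MAC, $\Omega(b|\vW)$ equals $0$ if $b\in\cB(W)$ and equals $1$ otherwise. If all inequalities in (\ref{eq:B}) are strict, then $\Omega_n(b,P^{(n)})$ decays exponentially for suitable inputs $P^{(n)}$.
\end{pr}

Both properties are proved in the appendix.

\subsection{Statement of Results}

We begin with two bounds at finite block length, valid for every network. For fixed $\varepsilon$, their thresholds on the information densities differ by $O(\log n)$.

\begin{pro}\label{pro:dir}\rm
Let an input $P$, integers $N_k\ge3$, and numbers $\ell,\varepsilon\in(0,1)$ be given. Put $E_n=\frac1n\log\frac1\ell$. There is an ID code with these message sizes such that $\lambda_n\le\ell$ and
\[
\mu_n\le\Omega_n\bigl(c(r_n,E_n)+\gamma,P\bigr)+8^{K+1}J\varepsilon,
\qquad \gamma=\frac{K+1}{n}\log\frac{64K}{\varepsilon^3}.
\]
\end{pro}

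\begin{pro}\label{pro:con}\rm
Put $q=\max\{2,|\cX_1|,\dots,|\cX_K|\}$. Let $\varepsilon\in(0,1)$, $0<\ell\le\varepsilon^2$ and $E_n=\frac1n\log\frac1\ell$. Suppose that an ID code has $\bar\lambda_n\le\ell$ and $N_k\ge\max\{\ell^{-2},q^{2n}\}$ for all $k$. Then the input $P$ given by $P_k=N_k^{-1}\sum_iP_{k,i}$ satisfies
\[
\bar\mu_n\ge\Omega_n\bigl(c(r_n,E_n)-\gamma',P\bigr)-2^{K+3}\varepsilon,
\qquad \gamma'=\frac{K+1}{n}\log\frac{4n\log q}{\varepsilon^2}.
\]
\end{pro}

These bounds lead to the general formula.

\begin{Th}\label{th:gen}
For every network with finite alphabets and every $\mu\in[0,1)$,
\[
\cR(\mu|\vW)=\cR_{\rm a}(\mu|\vW)=\{(R,E):\ R_1,\dots,R_K>0,\ E\ge0,\ \Omega(c(R,E)|\vW)\le\mu\}.
\]
In particular, such a pair $(R,E)$ is $0$-achievable if and only if some $\vX$ satisfies
\[
\sum_{k\in S}R_k+(|S|+1)E\le\underline I_{j,S}(\vX)\quad\text{for all $j$ and all nonempty }S\subseteq A_j.
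\]
\end{Th}

For $E=\mu=0$, Theorems \ref{th:gen} and B show that the ID capacity region and the transmission capacity region of a general MAC contain the same positive vectors. This is the converse sought in \cite{stb} and \cite{oh}, and it needs no strong converse assumption on the channel.

\begin{Th}\label{th:dm}
Consider a stationary memoryless MAC with finite alphabets, and let $\mu\in[0,1)$. A pair $(R,E)$ with positive rates is $\mu$-achievable if and only if $c(R,E)\in\cB(W)$, that is, if and only if {\rm(\ref{eq:law})} holds for some inputs that are independent given $U$. If all inequalities in {\rm(\ref{eq:law})} are strict, $\mu_n$ can be made to decay exponentially.
\end{Th}

For $K=1$ this contains Theorem A. We do not treat a nonvanishing $\lambda_n$, the best exponent of $\mu_n$, or exponents that depend on which senders are wrong.

\subsection{Results for Separate Checking of the Senders}

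An ID code for a MAC is called \emph{separable} if $D_g=\bigcap_kD_{k,g_k}$ for some sets $D_{k,i}\subseteq\cZ^n$. For example, a code is separable if the receiver decodes a transmission code and then applies a single-user ID test for each sender.

\begin{Th}\label{th:sep}
Let the alphabets be finite, let $(R,E)$ have positive rates, and put $\rho=(R_1+2E,\dots,R_K+2E)$.
\begin{itemize}
\item[\rm a)] On a general interference channel, $(R,E)$ is $0$-achievable if and only if $\rho\in\cC(\vW)$.
\item[\rm b)] On a general MAC, $(R,E)$ is $0$-achievable by separable codes if and only if $\rho\in\cC(\vW)$. For a stationary memoryless MAC, the same condition describes $\mu$-achievability by separable codes for every $\mu\in[0,1)$.
\end{itemize}
\end{Th}

Fix a stationary memoryless MAC and a positive vector $R$ in the interior of $\cC(\vW)$. Let $E^*$ be the largest achievable exponent, and let $E_{\rm sep}>0$ be the largest exponent of separable codes. Let $E_{\rm one}$ be the largest $E$ allowed by those inequalities in (\ref{eq:law}) that have $|S|=1$.

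\begin{co}\label{co:gap}\rm
We have $E_{\rm sep}\le E^*\le\min\{E_{\rm one},\frac{2K}{K+1}E_{\rm sep}\}$. Moreover, $E^*>E_{\rm sep}$ whenever $E_{\rm one}>E_{\rm sep}$.
\end{co}

Thus separable codes are suboptimal as soon as the constraints on sums of rates cost them anything.

\begin{Ex}\rm
For the binary channel $Z=X_1\oplus\dots\oplus X_K$, uniform inputs give every mutual information in (\ref{eq:law}) its largest value $\log2$. Hence
\[
E^*=\frac{\log2-\sum_kR_k}{K+1},\qquad E_{\rm sep}=\frac{\log2-\sum_kR_k}{2K},
\]
and the factor $2K/(K+1)$ is attained.
\end{Ex}

\begin{Ex}\rm
For the adder channel $Z=X_1+X_2\in\{0,1,2\}$ with binary inputs, the region is given by $R_k+2E\le\log2$, $k=1,2$, and $R_1+R_2+3E\le\frac32\log2$. As $R\to0$, the exponent $E^*$ tends to $\frac12\log2$, which is the limit for one sender using the channel alone. In contrast, $E_{\rm sep}$ tends to $\frac38\log2$.
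\end{Ex}

\section{Proof of Results}

We first state one lemma for the direct part and one for the converse. Their proofs are in the appendix. We then derive the results of the previous section. The superscript $n$ on random blocks is dropped in this section.

\subsection{A Composite Testing Problem for MACs}

Fix an input $P$, integers $N_k\ge3$, and numbers $L\ge1$ and $\varepsilon\in(0,1)$. Set
\begin{equation}\label{eq:M}
M_k\defeq\lceil16KL\varepsilon^{-3}\log N_k\rceil,\qquad
\theta_S\defeq\frac L\varepsilon\prod_{k\in S}M_k.
\end{equation}
Draw independent words $X_{k,i,t}\sim P_k$ for $k\in[K]$, $i\in\cN_k$ and $1\le t\le M_k$. We call $(X_{k,i,t})_t$ the \emph{sample} $(k,i)$, and take its empirical distribution as $P_{k,i}$.

\begin{df}\rm
Fix a receiver, with channel $W^n$ and set of senders $A$. Let $T$ be the set of pairs $(x_A,z)$ such that
\[
P(z|x_A)\ge\theta_SP(z|x_{A\setminus S})\quad\text{for all nonempty }S\subseteq A.
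\]
For an input $p$, define the partial response on $T$ and its missing mass by
\[
Q_T[p](z)\defeq\sum_xW^n(z|x)\one_T(x_A,z)\prod_kp_k(x_k),\qquad
u(p)\defeq1-\sum_zQ_T[p](z).
\]
A \emph{test} is a function $\phi$ from the output set to $[0,1]$. We write $Q(\phi)=\sum_zQ(z)\phi(z)$. For $g\in\prod_{k\in A}\cN_k$, set
\begin{equation}\label{eq:F}
F(g)\defeq\min_\phi\Bigl\{\max_{f:\,f_A=g}Q_T[P_f](1-\phi)+L\max_{f:\,f_A\ne g}Q[P_f](\phi)\Bigr\}.
\end{equation}
\end{df}

The test $\phi=0$ shows that $F(g)\le1$.

\begin{lm}\label{lm:test}\rm
For the random encoders above,
\begin{itemize}
\item[a)] $\Av\max_gF(g)\le2^K(4^K+5)\varepsilon$,
\item[b)] $\Av\max_f[u(P_f)-u(P)]^+\le2K\varepsilon$.
\end{itemize}
\end{lm}

\subsection{A Sampling Bound for One Sender}

The next lemma concerns the information that the output carries about the encoder's randomness when the message is known. Roughly, on accepted outputs this information is at least $\log\log N+\log(1/\bar\lambda)$.

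\begin{lm}\label{lm:samp}\rm
Let $V$ be a channel between finite sets, with input set $\mathcal A$. Let $p_1,\dots,p_N$ be input distributions with responses $Q_i$, and let $D_1,\dots,D_N$ be sets of outputs. Put $\bar\lambda=\frac1N\sum_i\max_{i'\ne i}Q_{i'}(D_i)$. Let $I$ be uniform on $\{1,\dots,N\}$, $X\sim p_I$ and $Z\sim V(\cdot|X)$. Then, for every integer $m\ge1$ and every real $\theta\ge m$,
\[
\bigl(\Pr\{Z\in D_I,\ V(Z|X)\le\theta Q_I(Z)\}\bigr)^2\le\frac{4\theta}{m}\Bigl(\bar\lambda+\frac{|\mathcal A|^m}{N}\Bigr).
\]
\end{lm}

\subsection{Proofs of the Propositions}

\emph{Proof of Proposition \ref{pro:dir}:}
Take $L=2/\ell$. The random encoders do not depend on the receiver. We add the bounds of Lemma \ref{lm:test} over the $J$ receivers. All terms are nonnegative, so there is one choice of encoders such that, at every receiver,
\[
\max_f[u(P_f)-u(P)]^++2\max_gF(g)\le J\{2K+2^{K+1}(4^K+5)\}\varepsilon\le8^{K+1}J\varepsilon.
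\]
Let $\phi_g$ attain the minimum in (\ref{eq:F}), and put $D_g=\{z:\phi_g(z)\ge1/2\}$. If $f_A\ne g$, then
\[
Q_f(D_g)\le2Q_f(\phi_g)\le2F(g)/L\le\ell.
\]
If $f_A=g$, then
\[
Q_f(D_g^c)\le u(P_f)+2Q_T[P_f](1-\phi_g)\le u(P)+8^{K+1}J\varepsilon.
\]
Finally, $M_k\le64K\varepsilon^{-3}\ell^{-1}\log N_k$ and $L/\varepsilon\le64K\varepsilon^{-3}\ell^{-1}$. Hence $\log\theta_S\le n(c_S(r_n,E_n)+\gamma)$, which gives $u(P)\le\Omega_n(c(r_n,E_n)+\gamma,P)$.
\done

\emph{Proof of Proposition \ref{pro:con}:}
Let all messages be uniform and independent. The transmitted words $X_k$ then have the input distribution $P$. Fix a receiver with set $A$ and output $Z$, and let $G=(G_k)_{k\in A}$ be the messages that it checks. Averaging over the other senders gives a MAC $P(z|x_A)$, on which the error probabilities are at most $\mu_{n,g}$ and $\lambda_{n,g}$. We use the letter $P$ for all conditional distributions of $(G,X_A,Z)$. For $k\in A$ and nonempty $S\subseteq A$, set
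\[
\alpha_k\defeq\frac{P(Z|X_k,G)}{P(Z|G)},\qquad
\beta_S\defeq\frac{P(Z|G)}{P(Z|G_{A\setminus S})}.
\]

\emph{Step 1 (Information about the Randomness):}
Put $m_k=\lfloor\log N_k/(2n\log q)\rfloor$. The assumptions on $N_k$ give
\[
m_k\ge1,\qquad m_k\ge\frac{\log N_k}{4n\log q},\qquad \frac{q^{nm_k}}{N_k}\le N_k^{-1/2}\le\ell.
\]
For each fixed value of $G_{A\setminus\{k\}}$, sender $k$ has a single-user code for the channel $P(z|x_k,G_{A\setminus\{k\}})$. We apply Lemma \ref{lm:samp} to it with $m=m_k$ and $\theta=\varepsilon^2m_k/\ell\ge m_k$. Averaging over $G_{A\setminus\{k\}}$ and using the concavity of the square root, we obtain
\begin{equation}\label{eq:alpha}
\Pr\{Z\in D_G,\ \alpha_k\le\varepsilon^2m_k/\ell\}\le\sqrt{(4\varepsilon^2/\ell)(\bar\lambda_n+\ell)}\le3\varepsilon.
\end{equation}

\emph{Step 2 (Information about the Messages):}
Given $G_{A\setminus S}=g_{A\setminus S}$, the event $G=g$ has probability $\prod_{k\in S}N_k^{-1}\le\ell$. Therefore $P(D_g|g_{A\setminus S})\le\lambda_{n,g}+\ell$, and
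\begin{equation}\label{eq:beta}
\Pr\{Z\in D_G,\ \beta_S\le\varepsilon/\ell\}\le\frac\varepsilon\ell\sum_gP(g)P(D_g|g_{A\setminus S})\le2\varepsilon.
\end{equation}

\emph{Step 3 (Combining the Two Bounds):}
By Bayes' rule, $\alpha_k=P(X_k|Z,G)/P(X_k|G_k)$. Write $S'=A\setminus S$. Since the senders are independent given $G$,
\[
\Av\Bigl[\ep^{-\imath_S}\beta_S\prod_{k\in S}\alpha_k\Bigr]
\le\sum_{g,z:\,P(z|g)>0}P(g)\frac{P(z|g)}{P(z|g_{S'})}
\sum_{x_A}P(x_{S'}|g_{S'})P(z|x_{S'})\prod_{k\in S}P(x_k|z,g)=1.
\]
Indeed, the inner sum equals $P(z|g_{S'})$. Markov's inequality gives
\begin{equation}\label{eq:chain}
\Pr\Bigl\{\ep^{\imath_S}\le\varepsilon\beta_S\prod_{k\in S}\alpha_k\Bigr\}\le\varepsilon.
\end{equation}
We exclude the event $Z\notin D_G$ and all events in (\ref{eq:alpha})--(\ref{eq:chain}). Their total probability is at most $\bar\mu_n+(3K+3\cdot2^K)\varepsilon\le\bar\mu_n+2^{K+3}\varepsilon$. On the remaining event, every nonempty $S\subseteq A$ satisfies
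\[
\ep^{\imath_S}>\frac{\varepsilon^2}{\ell}\prod_{k\in S}\frac{\varepsilon^2m_k}{\ell}\ge\exp\{n(c_S(r_n,E_n)-\gamma')\}.
\]
The input $P$ is the same for all receivers, so the proposition follows.
\done

\subsection{Proofs of the Theorems and the Corollary}

\emph{Proof of Theorem \ref{th:gen}:}
Suppose that $(R,E)\in\cR_{\rm a}(\mu|\vW)$. Fix $\varepsilon\in(0,1)$ and $\delta>0$, and take $\ell=\max\{\bar\lambda_n,\ep^{-nE}/n\}$. Then $\ell\to0$ and $E_n\to E$. Each $N_k$ grows doubly exponentially because $R_k>0$. Hence, for large $n$, Proposition \ref{pro:con} applies and $c(r_n,E_n)-\gamma'\ge c(R,E)-\delta$. It follows that
\[
\limsup_{n\to\infty}\inf_P\Omega_n(c(R,E)-\delta,P)\le\mu+2^{K+3}\varepsilon.
\]
Letting $\varepsilon$ and $\delta$ tend to zero gives $\Omega(c(R,E)|\vW)\le\mu$.

Conversely, suppose that $\Omega(c(R,E)|\vW)\le\mu$. Take $P^{(n)}$ and $\gamma_n$ from Property \ref{pr:1} a) with $b=c(R,E)$. For large $n$, apply Proposition \ref{pro:dir} with
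\[
P=P^{(n)},\qquad\varepsilon=1/n,\qquad\ell=\ep^{-nE}/n,\qquad N_k=\lfloor\exp(\ep^{n(R_k-2\gamma_n)})\rfloor.
\]
Then $r_n\to R$. Since $\gamma_n\ge n^{-1/2}$, we have for large $n$
\[
c(r_n,E_n)+\gamma\le c(R,E)-2\gamma_n+O(n^{-1}\log n)\le c(R,E)-\gamma_n.
\]
Thus $\limsup_n\mu_n\le\mu$, and $(R,E)\in\cR(\mu|\vW)$. The last assertion follows from Property \ref{pr:1} b).
\done

\emph{Proof of Theorem \ref{th:dm}:}
The first assertion follows from Theorem \ref{th:gen} and Property \ref{pr:2}. For the second, choose $\delta>0$ such that $b=c(R,E)+(3K+4)\delta$ satisfies (\ref{eq:B}) strictly. Apply Proposition \ref{pro:dir} with the inputs of Property \ref{pr:2}, $\varepsilon=\ep^{-n\delta}$, $\ell=\ep^{-nE}/n$ and $N_k=\lceil\exp(\ep^{nR_k})\rceil$. For large $n$ we have $c(r_n,E_n)+\gamma\le b$, so both terms in the bound on $\mu_n$ decay exponentially.
\done

\emph{Proof of Theorem \ref{th:sep}:}
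a) By Theorem \ref{th:gen}, $(R,E)$ is $0$-achievable if and only if some $\vX$ satisfies $\rho_k\le\underline I_{k,\{k\}}(\vX)$ for all $k$. This is the information spectrum formula for $\cC(\vW)$ (see \cite{lin} for $K=2$), whose proof we recall. Independent random codebooks of sizes $M'_k$, with threshold decoding, give receiver $k$ a mean error probability of at most
\[
\Pr\{\imath_{k,\{k\}}\le\log M'_k+n\delta\}+\ep^{-n\delta}.
\]
Conversely, for a given transmission code let each $X_k$ be the codeword of a uniform message. The other senders then form part of a single-user channel for sender $k$. By the bound of Verd\'u and Han \cite{vh}, its error probability is at least
\[
\Pr\{\imath_{k,\{k\}}\le\log M'_k-n\delta\}-\ep^{-n\delta}.
\]
Both bounds hold for every $\delta>0$, and together they give the formula.

b) Let $\rho\in\cC(\vW)$. Consider the interference channel in which all $K$ receivers observe the output of the MAC. Its transmission capacity region is also $\cC(\vW)$. Part a) provides encoders and decoding sets $D_{k,i}$. The sets $D_g=\bigcap_kD_{k,g_k}$ form a separable code with error probabilities at most $K\mu_n$ and $\lambda_n$. This proves achievability.

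For the converse, take a separable code that satisfies the assumptions of Proposition \ref{pro:con}, and keep the notation of its proof. We improve (\ref{eq:beta}). Set
\[
Q^*(z)\defeq\Pr\{Z=z,\ Z\in D_G\},\qquad \eta_k\defeq\frac{P(Z|G_k)}{P(Z)}.
\]
Let $G'$ be obtained from $G$ by replacing $G_k$ with an independent uniform message $G'_k$. Then $G'$ is uniform, and $D_G\cap D_{k,G'_k}\subseteq D_{G'}$ by separability. Hence
\[
\frac1{N_k}\sum_iQ^*(D_{k,i})\le\Av\,Q_G(D_{G'})\le\bar\lambda_n+\frac1{N_k}\le2\ell.
\]
Since $D_G\subseteq D_{k,G_k}$, this implies
\[
\Pr\{Z\in D_G,\ P(Z|G_k)\le(\varepsilon/\ell)Q^*(Z)\}\le2\varepsilon.
\]
The definition of $Q^*$ also gives $\Pr\{Z\in D_G,\ Q^*(Z)<\varepsilon P(Z)\}\le\varepsilon$. Therefore
\begin{equation}\label{eq:eta}
\Pr\{Z\in D_G,\ \eta_k\le\varepsilon^2/\ell\}\le3\varepsilon.
\end{equation}
Furthermore, $\eta_k=P(G_k|Z)/P(G_k)$, so
\[
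\Av\Bigl[\beta_S^{-1}\prod_{k\in S}\eta_k\Bigr]\le\sum_{g,z:\,P(z)>0}P(g_{S^c})P(z|g_{S^c})\prod_{k\in S}P(g_k|z)=1.
\]
Thus $\beta_S>\varepsilon\prod_{k\in S}\eta_k$ except with probability $\varepsilon$. We combine this with (\ref{eq:alpha}), (\ref{eq:chain}) and (\ref{eq:eta}). Outside an event of probability at most $\bar\mu_n+(6K+2^{K+1})\varepsilon$,
\[
\ep^{\imath_S}>\varepsilon^2\prod_{k\in S}\frac{\varepsilon^4m_k}{\ell^2}\quad\text{for all nonempty }S.
\]
Now let $(R,E)$ be $\mu$-achievable by separable codes. Passing to the limit as in the proof of Theorem \ref{th:gen}, we find $\Omega(b|\vW)\le\mu$ for $b_S=\sum_{k\in S}\rho_k$. If $\mu=0$, then $\Omega(b|\vW)=0$. For a stationary memoryless MAC, Property \ref{pr:2} gives this for every $\mu<1$. Property \ref{pr:1} b) and Theorem B then yield $\rho\in\cC(\vW)$.
\done

\emph{Proof of Corollary \ref{co:gap}:}
By Theorem B and Properties \ref{pr:1} and \ref{pr:2}, a vector $\rho\ge0$ lies in $\cC(\vW)$ exactly when $(\sum_{k\in S}\rho_k)_S\in\cB(W)$. The inequalities now follow from Theorems \ref{th:dm} and \ref{th:sep}, because $1\le\frac{2|S|}{|S|+1}\le\frac{2K}{K+1}$.

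Let $v$ and $w$ be vectors of mutual informations that attain $E_{\rm sep}$ and $E_{\rm one}$, respectively. For $0\le s\le1$, the vector $(1-s)v+sw\in\cB(W)$ satisfies the inequalities with $|S|=1$ for $E=(1-s)E_{\rm sep}+sE_{\rm one}$. At $s=0$, each inequality in (\ref{eq:law}) with $|S|\ge2$ holds with slack at least $(|S|-1)E_{\rm sep}>0$. These inequalities therefore persist for small $s>0$.
\done

\appendix

\subsection{Proofs of Properties \ref{pr:1} and \ref{pr:2}}

\emph{Proof of Property \ref{pr:1}:}
By monotonicity, there are increasing integers $n_m\ge m^2$ such that
\[
\inf_P\Omega_n(b-1/m,P)<\Omega(b|\vW)+1/m\quad\text{for }n\ge n_m.
\]
For $n_m\le n<n_{m+1}$, take $\gamma_n=1/m$ and an input $P^{(n)}$ that satisfies this strict inequality. For $n<n_1$, take $\gamma_n=1$ and any input. This proves a). If $\Omega(b|\vW)=0$, these inputs satisfy $\underline I_{j,S}(\vX)\ge b_S$. The other implication in b) follows from the union bound over $S$.
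\done

\emph{Proof of Property \ref{pr:2}:}
Let $b$ satisfy (\ref{eq:B}). Fix sequences $u_1,\dots,u_n$ whose empirical distributions tend to $P_U$. Let the input letters be independent, with law $P_{X_k|U}(\cdot|u_t)$ for sender $k$ at time $t$. Then $\imath_S$ is a sum of independent, uniformly bounded terms, and its mean is $nI(X_S;Z|X_{S^c}U)+o(n)$. Hoeffding's inequality gives $\Omega(b|\vW)=0$, as well as the assertion on exponential decay.

It remains to show that $\Omega(b|\vW)<1$ implies $b\in\cB(W)$.

\emph{Step 1 (Change of Measure):}
Take the inputs of Property \ref{pr:1} a), and let $P$ denote the joint law of inputs and output. There is a constant $d$ such that, for large $n$, the event $\{\imath_S\ge n(b_S-\gamma_n)\text{ for all }S\}$ has probability at least $\ep^{-d}$. Let $(\tilde X^n,\tilde Z^n)$ have the law $\tilde P$ obtained by conditioning on this event. Then $D(\tilde P\|P)\le d$. By the chain rule for divergence,
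\begin{align}
-\Av\log P(\tilde Z^n|\tilde X^n_{S^c})&\le H(\tilde Z^n|\tilde X^n_{S^c})+d,\label{eq:cm1}\\
-\Av\log W^n(\tilde Z^n|\tilde X^n)&\le H(\tilde Z^n|\tilde X^n)+d.\label{eq:cm2}
\end{align}
From (\ref{eq:cm1}) and the choice of the event, we obtain
\begin{equation}\label{eq:cm3}
n(b_S-\gamma_n)\le H(\tilde Z^n|\tilde X^n_{S^c})+\Av\log W^n(\tilde Z^n|\tilde X^n)+d.
\end{equation}

\emph{Step 2 (Wringing):}
Write $\tilde X(t)=(\tilde X_k(t))_k$ for the input letters at time $t$. For a set $B$ of times, let $Y_B=(\tilde X(t))_{t\in B}$, and define the nonnegative quantities
\[
\tau(B)=\sum_kH(\tilde X_k^n|Y_B)-H(\tilde X^n|Y_B),\qquad
\tau_t(B)=\sum_kH(\tilde X_k(t)|Y_B)-H(\tilde X(t)|Y_B).
\]
The senders are independent under $P$, so $\tau(\emptyset)\le D(\tilde P\|P)\le d$. The chain rule and the fact that conditioning reduces entropy give $\tau(B)\ge\tau_t(B)+\tau(B\cup\{t\})$. Starting from $B=\emptyset$, add a time $t$ as long as some $t$ has $\tau_t(B)>n^{-1/2}$. The process stops with $|B|\le d\sqrt n$. Then $H(Y_B)=O(\sqrt n)$, and $\tau_t(B)\le n^{-1/2}$ for all $t$.

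\emph{Step 3 (Single-Letter Bound):}
Let $t$ be uniform on $\{1,\dots,n\}$ and independent of the blocks. Put $U=(Y_B,t)$, $X=\tilde X(t)$ and $Z=\tilde Z(t)$. Then
\begin{align*}
H(\tilde Z^n|\tilde X^n_{S^c})&\le H(Y_B)+nH(Z|X_{S^c}U),\\
\Av\log W^n(\tilde Z^n|\tilde X^n)&=n\Av\log W(Z|X)\le-nH(Z|XU).
\end{align*}
Hence (\ref{eq:cm3}) gives $b_S\le I(X_S;Z|X_{S^c}U)+o(1)$ for all $S$.

Since $Y_B$ is a function of $\tilde X^n$, we have $H(\tilde Z^n|\tilde X^n)\le nH(Z|XU)$. By (\ref{eq:cm2}), $D(P_{Z|XU}\|W|P_{XU})\le d/n$. Together with Step 2, this yields
\[
\sum_uP_U(u)\,D\Bigl(P_{XZ|U=u}\Bigm\|\prod_kP_{X_k|U=u}\cdot W\Bigr)\le n^{-1/2}+\frac dn.
\]
Conditional mutual information is bounded and uniformly continuous on the simplex of laws of $(X,Z)$. By Pinsker's inequality, replacing each $P_{XZ|U=u}$ with $\prod_kP_{X_k|U=u}\cdot W$ therefore changes $I(X_S;Z|X_{S^c}U)$ by $o(1)$. As $\cB(W)$ is convex and closed, it contains $b$.
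\done

\subsection{Proof of Lemma \ref{lm:test}}

We use the following inequality \cite{ma}, \cite[Theorem 6.7]{blm}. Let $H(x_1,\dots,x_M)$ be a function on a product of finite sets, and suppose that $\sum_t(H-\min_{x_t}H)^2\le v$ everywhere. Then, for independent arguments and $\varepsilon>0$,
\begin{equation}\label{eq:blm}
\Pr\{H>\Av H+\varepsilon\}\le\exp\{-\varepsilon^2/(2v)\}.
\end{equation}

\begin{lm}\label{lm:conc}\rm
Let $L\ge1$. Let $H$ be a convex combination of functions of the form
\begin{equation}\label{eq:form}
\Gamma(x_1,\dots,x_M)=\max_s\sum_z\min\Bigl\{\sum_{t=1}^Ma_s(x_t,z),\ b_s^0(z)+\sum_{t=1}^Mb_s(x_t,z)\Bigr\}.
\end{equation}
Here $a_s,b_s^0,b_s$ are nonnegative, $\sum_za_s(x,z)\le1/M$ and $\sum_zb_s(x,z)\le L/M$ for all $s$ and $x$. Then, for independent arguments,
\[
\Pr\{H>\Av H+\varepsilon\}\le\exp\{-\varepsilon^2M/(8L)\}.
\]
\end{lm}

\emph{Proof:}
Define $\Gamma_t$ by deleting the two terms that contain $x_t$ in (\ref{eq:form}) and taking the supremum over $s$. Then $\Gamma_t$ does not depend on $x_t$, and $\Gamma_t\le\Gamma\le1$.

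Fix the arguments and an $s$ that attains $\Gamma$. For a given $z$, denote the two entries of the minimum by $a$ and $b$, their $t$-th terms by $a_t$ and $b_t$, and put $w=\min\{a,b\}$. If $w=0$, the deletion changes nothing. If $w>0$, then
\[
w-\min\{a-a_t,b-b_t\}\le w\Bigl(\frac{a_t}a+\frac{b_t}b\Bigr).
\]
The right side is at most $a_t+b_t$, and its sum over $t$ is at most $2w$. Summing over $z$, we obtain
\[
0\le\Gamma-\Gamma_t\le2L/M,\qquad\sum_t(\Gamma-\Gamma_t)\le2.
\]
These inequalities pass to $H$ and the corresponding convex combinations $H_t$. Since $H_t\le\min_{x_t}H$, inequality (\ref{eq:blm}) applies with $v=4L/M$.
\done

\emph{Proof of Lemma \ref{lm:test}:}
Number the senders so that $N_1\ge\dots\ge N_K$. Then $(f_k,\dots,f_K)$ takes at most $N_k^K$ values. By (\ref{eq:M}),
\begin{equation}\label{eq:union}
N_k^K\exp\{-\varepsilon^2M_k/(8L)\}\le N_k^{K-2K/\varepsilon}\le3^{-1/\varepsilon}\le\varepsilon.
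\end{equation}
Steps 1--4 prove a), and Step 5 proves b).

\emph{Step 1 (Intermediate Testing Problems):}
Suppose that each sender has a list of \emph{right} distributions and a list of \emph{wrong} distributions. Form inputs $p$ by choosing one list entry for each sender. Call $p$ a \emph{null} input if all its entries are right, and an \emph{alternative} input otherwise. Entries are distinguished by their positions in the lists, even if they coincide as distributions. The \emph{cost} of the lists is
\begin{equation}\label{eq:cost}
\min_\phi\Bigl\{\max_{p\ \rm null}Q_T[p](1-\phi)+L\max_{p\ \rm alt.}Q[p](\phi)\Bigr\}\in[0,1].
\end{equation}
By the minimax theorem, the cost equals
\begin{equation}\label{eq:dual}
\max_{\sigma,\pi}\sum_z\min\Bigl\{\sum_p\sigma(p)Q_T[p](z),\ L\sum_p\pi(p)Q[p](z)\Bigr\},
\end{equation}
where $\sigma$ and $\pi$ are distributions on the null and alternative inputs, respectively.

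For each $k\in A$, draw an auxiliary sample $Y_k=(Y_{k,1},\dots,Y_{k,M_k})$ of independent words with law $P_k$, independently of everything else. Let $\hat P_k$ be its empirical distribution. Given $g$, sender $k$ can be in one of the following two forms.
\begin{center}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{full form}&\multicolumn{2}{c}{reduced form}\\
&right&wrong&right&wrong\\\hline
$k\in A$&$P_{k,g_k}$&$P_{k,i}\ (i\ne g_k)$&$\hat P_k$&$P_k$\\
$k\notin A$&$P_{k,i}\ (i\in\cN_k)$&none&$P_k$&none
\end{tabular}
\end{center}
Let $F_k(g)$ be the cost when senders $1,\dots,k$ are reduced and the others are full. Then $F_0(g)=F(g)$. The cost $F_k(g)$ depends on $g$ and on the encoders only through the senders $l>k$. Let $\Av_Y$ denote expectation over the auxiliary samples alone, and set
\[
\Phi_k\defeq\Av\max_g\Av_YF_k(g).
\]
We shall prove that
\begin{equation}\label{eq:rec}
\Phi_{k-1}\le2\Phi_k+5\varepsilon\quad(1\le k\le K),\qquad\Phi_K\le4^K\varepsilon.
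\end{equation}
These inequalities give $\Phi_0\le2^K(\Phi_K+5\varepsilon)$, and hence a).

For $k\in A$, let $F'_k(g)$ be $F_k(g)$ with $Y_k$ replaced by the sample $(k,g_k)$. For $k\notin A$, let $F'_k(g)=F_k(g)$. In Steps 2 and 3 only the entries $g_l$ with $l\ge k$ matter, so $g$ ranges over at most $N_k^K$ values.

\emph{Step 2 (The Other Messages of Sender $k$):}
Choose an optimal test $\phi_g$ for $F'_k(g)$ as a function of the lists of that problem. Call $i\in\cN_k$ \emph{free} if $k\notin A$, or if $k\in A$ and $i\ne g_k$. The test $\phi_g$ does not depend on the sample $(k,i)$ when $i$ is free. Put
\[
\psi_g(p)=\begin{cases}Q_T[p](1-\phi_g)&\text{for null }p,\\ Q[p](\phi_g)&\text{for alternative }p.\end{cases}
\]
Consider an input $p$ of the problem $F_{k-1}(g)$, with $k$-th entry $P_{k,i}$. If $i$ is not free, $p$ is an input of the same kind in the problem $F'_k(g)$. If $i$ is free, replacing $P_{k,i}$ with $P_k$ gives an input $p'$ of the same kind in $F'_k(g)$. In this case, conditionally on everything except the sample $(k,i)$, the number $\psi_g(p)$ is an average of $M_k$ independent variables in $[0,1]$ with mean $\psi_g(p')$. Since $\ep^x\le1+2x$ on $[0,1]$,
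\[
\Av\exp\{M_k(\psi_g(p)-2\psi_g(p'))\}\le1.
\]
Let $\Delta$ be the maximum of $[\psi_g(p)-2\psi_g(p')]^+$ over all such pairs $(g,p)$. For each $g$ there are at most $2^{k-1}N_k\cdots N_K\le N_k^K$ inputs $p$. By Jensen's inequality,
\[
\Av\Delta\le\frac{\log(1+N_k^{2K})}{M_k}\le\frac{3K\log N_k}{M_k}\le\frac{\varepsilon}{2L}.
\]
Using $\phi_g$ in (\ref{eq:cost}) gives $F_{k-1}(g)\le2F'_k(g)+(1+L)\Delta$. Therefore
\begin{equation}\label{eq:stepA}
\Phi_{k-1}\le2\,\Av\max_g\Av_YF'_k(g)+\varepsilon.
\end{equation}
For $k\notin A$, this already proves the recursion in (\ref{eq:rec}).

\emph{Step 3 (The Tested Message of Sender $k$):}
Let $k\in A$. Fix $g$ and the encoders of the senders $l>k$. Let $H_g(x_1,\dots,x_{M_k})$ be the mean of $F_k(g)$ over the auxiliary samples $Y_l$, $l<k$, when $Y_k=(x_1,\dots,x_{M_k})$.

For fixed $Y_l$, $l<k$, expression (\ref{eq:dual}) has the form (\ref{eq:form}) with $s=(\sigma,\pi)$ and $M=M_k$. Indeed, responses and partial responses are linear in the $k$-th entry of the input. Every null input has the entry $\hat P_k$, so each $x_t$ contributes mass at most $1/M_k$ to the first argument of the minimum. Through the alternative inputs with entry $\hat P_k$, each $x_t$ contributes mass at most $L/M_k$ to the second argument. The alternative inputs with entry $P_k$ make up $b_s^0$. Hence Lemma \ref{lm:conc} applies to $H_g$.

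The value of $H_g$ at the sample $(k,g_k)$ is $\Av_YF'_k(g)$. Its mean over that sample is $\Av_YF_k(g)$. By Lemma \ref{lm:conc} and (\ref{eq:union}), with probability at least $1-\varepsilon$,
\[
\Av_YF'_k(g)\le\Av_YF_k(g)+\varepsilon\quad\text{for all }g.
\]
Costs are at most one, so $\Av\max_g\Av_YF'_k(g)\le\Phi_k+2\varepsilon$. Together with (\ref{eq:stepA}), this proves the recursion.

\emph{Step 4 (All Senders Reduced):}
For an index vector $t=(t_k)_{k\in A}$, put $Y(t)=(Y_{k,t_k})_{k\in A}$. Let $\phi$ be the indicator of the set of $z$ such that $(Y(t),z)\in T$ for some $t$. The problem $F_K$ has a single null input $p$, and $Q_T[p](1-\phi)=0$.

An alternative input $p^S$ is specified by a nonempty set $S\subseteq A$. Each sender $k\in A\setminus S$ transmits $Y_{k,s_k}$ with a uniform index $s_k$, and every other sender transmits a fresh word with law $P_k$. Let $Z$ be the output. Fix $t$, and put $B=S\cup\{k\in A\setminus S:s_k\ne t_k\}$. A given value of $B$ has probability at most $\prod_{k\in A\setminus B}M_k^{-1}$. Given $B$, the pair $(Y(t),Z)$ has the law $\prod_{k\in A}P_k(x_k)\cdot P(z|x_{A\setminus B})$. Under this law $T$ has probability at most $1/\theta_B$. Summing over $t$ and $B$ gives
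\[
\Av\,Q[p^S](\phi)\le\sum_{B:\,S\subseteq B\subseteq A}\frac{\prod_{k\in B}M_k}{\theta_B}\le\frac{2^K\varepsilon}{L}.
\]
Bounding the maximum over $S$ by the sum, we obtain $\Phi_K\le4^K\varepsilon$. This completes the proof of (\ref{eq:rec}).

\emph{Step 5 (The Missing Mass):}
Write $u(P_f)-u(P)$ as the sum over $k$ of
\[
u(P_1,\dots,P_{k-1},P_{k,f_k},\dots,P_{K,f_K})-u(P_1,\dots,P_k,P_{k+1,f_{k+1}},\dots,P_{K,f_K}).
\]
This difference depends on $f$ only through $(f_k,\dots,f_K)$. Given the encoders of the senders $l>k$, it is the deviation from its mean of an average of $M_k$ independent variables in $[0,1]$. By Hoeffding's inequality it exceeds $\varepsilon$ with probability at most $\exp(-2\varepsilon^2M_k)$. By (\ref{eq:union}), we have $\max_fu(P_f)\le u(P)+K\varepsilon$ except with probability $K\varepsilon$. Since $0\le u\le1$, part b) follows.
\done

\subsection{Proof of Lemma \ref{lm:samp}}

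Let $\kappa$ be the probability to be bounded. Given $I$, draw a sample $Y=(Y_1,\dots,Y_m)$ of independent inputs with law $p_I$. For each $i$, each $x\in\mathcal A$ and each $y\in\mathcal A^m$, set
\begin{align*}
w_i(x,z)&\defeq\theta^{-1}V(z|x)\,\one\{z\in D_i,\ V(z|x)\le\theta Q_i(z)\},\\
\nu_{i,y}(z)&\defeq\min\Bigl\{Q_i(z),\ \sum_{t=1}^mw_i(y_t,z)\Bigr\},\qquad
B_y(z)\defeq\theta^{-1}\sum_{t=1}^mV(z|y_t).
\end{align*}
Then
\begin{equation}\label{eq:nu}
\nu_{i,y}\le Q_i,\qquad\nu_{i,y}\le B_y\one_{D_i},\qquad\sum_zB_y(z)=m/\theta.
\end{equation}
Although the truncation depends on $i$, the dominating measure $B_y$ depends only on the sample.

\emph{Step 1 (Mass Reproduced by the Sample):}
Fix $I=i$ and an output $z$ with $Q_i(z)>0$. The variables $\xi_t=w_i(Y_t,z)/Q_i(z)$ are independent, lie in $[0,1]$, and have a common mean $\xi\le1/\theta\le1/m$. Hence
\[
\Av\min\Bigl\{1,\sum_t\xi_t\Bigr\}\ge\Av\Bigl[1-\prod_t(1-\xi_t)\Bigr]=1-(1-\xi)^m\ge\frac{m\xi}2.
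\]
We multiply by $Q_i(z)$, sum over $z$ and average over $i$. This gives
\begin{equation}\label{eq:mass}
\Av\sum_z\nu_{I,Y}(z)\ge\frac{m\kappa}{2\theta}.
\end{equation}

\emph{Step 2 (Two Messages with the Same Sample):}
Given $Y$, let $I'$ be a conditionally independent copy of $I$. Put $\bar\nu_Y(z)=\Av[\nu_{I,Y}(z)|Y]$. By (\ref{eq:nu}),
\[
Q_{I'}(D_I)\ge\sum_{z:\,B_Y(z)>0}\frac{\nu_{I',Y}(z)\,\nu_{I,Y}(z)}{B_Y(z)}.
\]
Taking expectations, and using the Cauchy--Schwarz inequality, Jensen's inequality and (\ref{eq:mass}), we obtain
\begin{equation}\label{eq:low}
\Av\,Q_{I'}(D_I)\ge\Av\sum_{z:\,B_Y(z)>0}\frac{\bar\nu_Y(z)^2}{B_Y(z)}
\ge\frac\theta m\,\Av\Bigl[\Bigl(\sum_z\bar\nu_Y(z)\Bigr)^2\Bigr]\ge\frac{m\kappa^2}{4\theta}.
\end{equation}
On the other hand, $\Pr\{I=i,Y=y\}\le1/N$ for all $i$ and $y$. Therefore
\[
\Pr\{I'=I\}=\sum_{y:\,\Pr\{Y=y\}>0}\ \sum_i\Pr\{I=i,Y=y\}\Pr\{I=i|Y=y\}\le\frac{|\mathcal A|^m}N.
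\]
Since $I$ is uniform, $\Av\,Q_{I'}(D_I)\le\bar\lambda+|\mathcal A|^m/N$. Comparison with (\ref{eq:low}) proves the lemma.
\done

\end{document}
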